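# High-Temperature Weight Spectra Are Almost Indecomposable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-temperature Marchenko–Pastur (HTMP) distribution has been used to fit the spectra of trained weight matrices and to relate them to model quality. Many generative models of trained weights are products, such as a random matrix multiplied by a learned one. We ask which products can have an HTMP spectrum. As its repulsion parameter $\kappa$ grows, HTMP converges to the Marchenko–Pastur law, which factors in every proportion. We prove that HTMP itself becomes almost indecomposable: in any free multiplicative factorization, one factor carries an $O(\kappa^{-1/3})$ share of the spread, and this exponent is sharp. The bound is uniform in aspect ratio, scale and shift, and it survives small errors of order $1/\kappa$ in Kolmogorov–Smirnov distance. We also show that the best fit to HTMP by matrix-normal weights, over all row and column covariances, has error of exact order $1/\kappa$. Independent entries already achieve this order. Finally, we give explicit thresholds for an exact fit.

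## 1 Introduction

At initialization, the empirical spectral distribution (ESD) of a weight matrix is close to the Marchenko–Pastur law $\mathbf{MP}_\gamma$. After training it usually has a longer tail. Hodgkinson et al. (2025) proposed the HTMP distribution as a model for trained spectra. Wilson et al. (2026) add a shift, fit the resulting family $\mathbf{HTMP}_{\kappa,\gamma,\beta,\tau}$ in Kolmogorov–Smirnov (KS) distance, and compute its Bayes free energy. At zero shift and optimal scale, this free energy decreases in $\kappa$. They also observe that the fitted $\kappa$ rises as language models train.

HTMP is defined through a gas of weakly repelling eigenvalues. Mechanisms that produce weight *matrices*, on the other hand, are often multiplicative. Examples are a Gaussian initialization multiplied by a learned covariance factor, and a product of independent layers. The limiting spectrum of such a product is a free multiplicative convolution $\mu_1\boxtimes\mu_2$. This suggests a question: *which products have an HTMP spectrum?* The answer decides whether HTMP is a new spectral model or a familiar correlated one in different coordinates.

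One might expect large $\kappa$ to be the easy case, since HTMP then approaches $\mathbf{MP}_\gamma$, which splits in any proportion. We find the opposite.

> **Theorem (Informal).** If an HTMP spectrum equals $\mu_1\boxtimes\mu_2$, even up to a KS error of a small constant times $1/\kappa$, then one factor carries only an $O(\kappa^{-1/3})$ share of its spread. Both rates are sharp.

**Contributions.**

1. We bound the smaller factor in every exact or approximate factorization of HTMP, with no assumptions on the factors (Theorem 1).
2. We show that the largest Marchenko–Pastur factor of HTMP has ratio of order $\kappa^{-1/3}$ (Theorem 2).
3. We find the order of the KS distance from HTMP to the set of all matrix-normal spectra (Theorem 3).
4. We complement these asymptotic results with explicit thresholds for an exact matrix-normal fit (Theorem 4).

Section 2 gives background. Section 3 treats general factorizations, and Section 4 treats matrix-normal weights. Section 5 concludes. All proofs are in the appendices.

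## 2 Related work & background

**The HTMP distribution.** HTMP is the limit of the beta-Laguerre ensemble when the repulsion exponent is of order $1/N$ (Allez et al., 2013; Trinh and Trinh, 2021). Write

$$c=\frac\kappa2,\qquad a=\frac{\kappa}{2\gamma},\qquad \alpha=a-c,\qquad \gamma\in(0,1).$$

Then $\mathbf{HTMP}_{\kappa,\gamma,\beta,\tau}$ is the law of $\tau+X/\beta$, where $\beta>0$, $\tau\ge0$, and $X$ has density

$$\frac{x^{\alpha-1}e^{-x}}{\Gamma(c+1)\Gamma(a)\,|U(c,1-\alpha,-x)|^2},\qquad x>0.$$

Here $U$ is Tricomi's function. The variable $X$ has mean $a$ and variance $a(c+1)$ (Wilson et al., 2026, Appendix D).

**Multiplicative models of weights.** Guth et al. (2024) model trained layers as Gaussian matrices with learned covariances. They find settings in which training changes the covariance while nearly preserving the white initialization. Hodgkinson et al. (2025) compare HTMP with the population-covariance mechanism through their tails. Neither work asks whether one model contains the other.

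**Factorization in free probability.** Bercovici and Wang (2008) and Chistyakov and Götze (2011) study freely indecomposable laws. Bao et al. (2020) and Ji (2021) prove square-root edge behavior for convolutions of fixed, regular factors. Our factors are arbitrary and vary with $\kappa$, and we need information at the scale where the square root is smoothed out.

Belinschi et al. (2011) and Hasebe (2014) use differential equations for Cauchy transforms to study free infinite divisibility. Theorem 4 belongs to that line of work. Theorems 1–3 cannot be deduced from a failure of infinite divisibility, which neither excludes a balanced factorization nor gives a rate.

**The high-temperature edge.** The edge profile below is a logarithmic derivative of an Airy function. It is known from the white-noise Schrödinger operator (Halperin, 1965), which Allez and Dumaz (2014) relate to beta-ensembles at high temperature. To our knowledge, its use as an obstruction to factorization is new.

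## 3 Factors of the HTMP distribution

**Notation.** All measures are probability measures on $[0,\infty)$ unless stated otherwise. We write $\rho=\mathbf{HTMP}_{\kappa,\gamma,\beta,\tau}$, and $d_{\rm KS}$ for the supremum distance between distribution functions. The law $\mathbf{MP}_t$ has mean $1$ and variance $t$. We write $x\asymp y$ when $x/y$ is bounded above and below by positive constants.

### 3.1 Every factorization is lopsided

Relative variance, meaning variance divided by squared mean, is additive under $\boxtimes$. For $\rho$ it equals

$$v=\frac{a(c+1)}{(a+\beta\tau)^2}\le\gamma\Big(1+\frac2\kappa\Big).$$

It is therefore natural to ask how two factors share $v$. We truncate, because a tiny distant mass can change a variance without affecting a KS fit.

**Definition 1.** The *share* of a measure $\mu$ is

$$\operatorname{sh}(\mu)=\inf_{x_0>0}\int\min\Big\{1,\frac{(x/x_0-1)^2}{v}\Big\}\,\mu(dx).$$

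A small share means that $\mu$ is nearly a point mass, relative to the width of $\rho$.

**Theorem 1.** *There are absolute constants $C,\kappa_0$ such that, for all $\kappa\ge\kappa_0$, all $\gamma,\beta,\tau$, and all $\mu_1,\mu_2$,*

$$d_{\rm KS}(\rho,\mu_1\boxtimes\mu_2)\le\frac1{C\kappa}\quad\Longrightarrow\quad\min\{\operatorname{sh}(\mu_1),\operatorname{sh}(\mu_2)\}\le C\kappa^{-1/3}.$$

The proof is in Appendix C. Near the upper edge, the rescaled Cauchy transform of $\rho$ converges to a function $A(\xi)$ that grows like $\sqrt\xi$. Two substantial factors would give $A$ a holomorphic inverse on a whole half-plane. That inverse would grow like $w^2$, and would reach a sector in which $A$ selects the other square root.

### 3.2 The largest Gaussian factor

**Theorem 2.**

**a.** *There are absolute constants $C,\kappa_0$ such that, if $\kappa\ge\kappa_0$ and $Cv\kappa^{-1/3}\le t<1$, then for every $\nu$,*

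$$d_{\rm KS}(\rho,\mathbf{MP}_t\boxtimes\nu)\ge\frac1{C\kappa}.$$

**b.** *For each $\gamma$ there is $C_\gamma$ such that, if $\tau=0$, $\kappa\ge C_\gamma$ and $0<t\le\kappa^{-1/3}/C_\gamma$, then $\rho=\mathbf{MP}_t\boxtimes\nu$ for some $\nu$.*

Part (a) is proved in Appendix C, and part (b) in Appendix D. For fixed $\gamma$ and $\tau=0$, the largest admissible $t$ therefore has order $\kappa^{-1/3}$. It tends to zero, although its value for the limiting law $\mathbf{MP}_\gamma$ is $\gamma$.

**Remark 1.** Part (b) shows that the exponent in Theorem 1 is sharp. Take $t=\kappa^{-1/3}/C_\gamma$, so that $\operatorname{sh}(\mathbf{MP}_t)\asymp\kappa^{-1/3}$. Since $t\to0$, the other factor converges to $\mathbf{MP}_\gamma$ after normalization, and its share stays bounded below.

## 4 Matrix-normal weights

### 4.1 Reduction to one covariance

Let $\mathbf W\in\mathbb R^{d\times m}$ have the matrix-normal law $\mathcal{MN}(0,\Sigma_1,\Sigma_2)$, with $m/d\to\gamma$. Let $\mathcal G_\gamma$ be the set of deterministic probability measures that arise as weak limits in probability of the ESD of $\mathbf W^T\mathbf W$. We allow arbitrary positive semidefinite covariances, with no boundedness or convergence assumptions.

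**Proposition 1.** $\mathcal G_\gamma=\{\mathbf{MP}_\gamma\boxtimes\nu:\ \nu\text{ a probability measure on }[0,\infty)\}$.

The proof is in Appendix E. Taking $\Sigma_1$ proportional to a projection shows that $\mathbf{MP}_\gamma\in\mathcal G_t$ for all $t\le\gamma$. This is the sense in which $\mathbf{MP}_\gamma$ splits in every proportion.

### 4.2 The best approximate fit

**Theorem 3.** *There are absolute constants $C,\kappa_0$ such that, for $\kappa\ge\kappa_0$ and all $\gamma,\beta,\tau$,*

$$\inf_{\mu\in\mathcal G_\gamma}d_{\rm KS}(\rho,\mu)\ge\frac1{C\kappa}.$$

*For $\tau=0$, a dilation of $\mathbf{MP}_\gamma$ lies within distance $C_\gamma/\kappa$ of $\rho$.*

The proof is also in Appendix E. Optimizing both covariances thus improves on independent entries by at most a constant factor, for fixed $\gamma$ and $\tau=0$. Since $\mathbf{MP}_\gamma$ has balanced factorizations, the upper bound also shows that the tolerance $1/\kappa$ in Theorem 1 has the best possible order.

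### 4.3 Exact fits and the free energy

For exact equality we can give explicit thresholds, proved in Appendix F.

**Theorem 4.**

**a.** *For $\tau=0$, we have $\rho\in\mathcal G_\gamma$ if and only if $\kappa\le2$.*

**b.** *If $\kappa\ge2+3\gamma$, then $\rho\notin\mathcal G_\gamma$ for every $\tau\ge0$.*

**Remark 2.** At zero shift and optimal scale, the limiting free energy of Wilson et al. (2026, Theorems 2 and 3) is

$$\tfrac12\log(2\pi e a)+\kappa^{-1}\log\big(\Gamma(\alpha)/\Gamma(a)\big),$$

and it is strictly decreasing in $\kappa$. Evaluating it at $\kappa=2$ shows that an unshifted HTMP spectrum is matrix-normal exactly when this free energy is at least $\frac12\log\frac{2\pi e}{1-\gamma}$. The HTMP spectra that the free energy favors are therefore the ones that learned covariances cannot produce.

## 5 Conclusion & discussion

For $\kappa\le2$, an unshifted HTMP spectrum is also the spectrum of a correlated Gaussian matrix, so the limiting ESD cannot distinguish the two models. For large $\kappa$, HTMP is not the spectrum of any free product with two substantial factors, Gaussian or otherwise. The obstruction lies in an edge window that holds a fraction of order $1/\kappa$ of the eigenvalues.

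**Limitations & future work.** The constants in Theorems 1–3 are not explicit, and the matching bounds are proved only for fixed $\gamma$ and $\tau=0$. Exact matrix-normal fits remain unclassified when $\tau>0$ and $\kappa<2+3\gamma$. We do not treat additive updates $\mathbf W_0+\Delta$. Our results concern limiting distributions, and we report no experiments. Resolving the edge window in a real layer would require a width much larger than $\kappa$.

# Appendices

## A Transforms and standard facts

All statements are invariant under dilation, so we set $\beta=1$. Define

$$G_\mu(z)=\int\frac{\mu(dx)}{z-x},\qquad \psi_\mu(z)=zG_\mu(z)-1=\int\frac{x\,\mu(dx)}{z-x}.$$

A *Pick function* is a holomorphic map from the upper half-plane $\mathbb C^+$ to $\mathbb C^+\cup\mathbb R$.

**(F1) Marchenko–Pastur equation** (Silverstein, 1995). For $t\in(0,1)$, the function $\omega(z)=z/(1+t\psi_\mu(z))$ maps $\mathbb C^+$ into itself. We have $\mu=\mathbf{MP}_t\boxtimes\nu$ if and only if $\psi_\mu=\psi_\nu\circ\omega$. In that case

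$$H(\omega(z))=z,\qquad H(w)=w+tw\psi_\nu(w),$$

and $w-H(w)$ is a Pick function. This law is the limiting ESD of $B^TZ^TZB/d$ when $Z$ is a standard Gaussian $d\times m$ matrix, $m/d\to t$, and $B$ is a deterministic square matrix for which the ESD of $BB^T$ tends to $\nu$.

**(F2) Subordination** (Biane, 1998; Belinschi and Bercovici, 2007; in this form, Ji, 2021, Section 2). Let $\mu=\mu_1\boxtimes\mu_2$ with $\mu_1,\mu_2\ne\delta_0$. There are holomorphic self-maps $\Omega_1,\Omega_2$ of $\mathbb C^+$ such that

$$\psi_\mu=\psi_{\mu_1}\circ\Omega_1=\psi_{\mu_2}\circ\Omega_2,\qquad \Omega_1\Omega_2=z(1+1/\psi_\mu).$$

The functions $k_n=G_{\mu_n}/\psi_{\mu_n}$ are Pick functions. They satisfy $\Omega_2=zk_1(\Omega_1)$ and $\Omega_1=zk_2(\Omega_2)$.

**(F3) Pick functions.** We use three standard facts.

1. Every sequence of Pick functions has a subsequence converging locally uniformly to a Pick function or to $\infty$.
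2. If $\varphi$ is a Pick function and $x$ is real, then $(w-x)\varphi(w)$ has a finite nontangential limit at $x$.
3. Suppose $-\chi$ is a Pick function that extends analytically across $(-\infty,0)$ and is real there, with $\chi(-\infty)=0$ and $\chi(0^-)=-1$. Then $\chi=\psi_\nu$ for a probability measure $\nu$ on $(0,\infty)$.

For the last fact, the Nevanlinna representation gives $\chi(w)=\int_{[0,\infty)}\sigma(dx)/(w-x)$ with $\int\sigma(dx)/x=1$. Take $\nu(dx)=\sigma(dx)/x$.

**(F4) The HTMP transform.** Let $G,\psi$ denote the transforms of the unshifted HTMP law. By Wilson et al. (2026, Appendix C),

$$g:=cG=-u'/u,\qquad u(z)=U(c,1-\alpha,-z).$$

Kummer's equation $zu''+(z+1-\alpha)u'+cu=0$ gives

$$zg'=zg^2-(z+1-\alpha)g+c,\qquad z\psi'=c\psi^2+(a+c-z)\psi+a.\tag{1}$$

We continue these functions meromorphically from $\mathbb C^+$ through $(0,\infty)$. On that half-line $u\ne0$ and $\operatorname{Im}G<0$, because the density is integrable and positive.

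We use two properties of $U$ (DLMF, §§13.2, 13.7). First, $U(c,1-\alpha,\zeta)\to\Gamma(\alpha)/\Gamma(a)$ as $\zeta\to0$ with bounded argument. Second, for real $p,q$, the function $\zeta^pU(p,q,\zeta)$ has a termwise differentiable asymptotic series in $1/\zeta$ in closed subsectors of $|\arg\zeta|<3\pi/2$. Its coefficients are real and its leading term is $1$.

## B The Airy edge

Define the meromorphic function

$$A(\xi)=\frac{d}{d\xi}\log\operatorname{Ai}(e^{-2\pi i/3}\xi).$$

Since $\operatorname{Ai}'(x)/\operatorname{Ai}(x)\sim-\sqrt x$ in closed subsectors of $|\arg x|<\pi$ (DLMF, §9.7),

$$A(\xi)\sim\sqrt\xi\qquad(\xi\to\infty,\ -\pi/4\le\arg\xi\le\pi).\tag{2}$$

### B.1 The edge profile has no inverse

**Lemma 1.** *There is no holomorphic function $J$ on a half-plane $\{\operatorname{Im}w>R\}$ such that $J(A(iy))=iy$ for all large $y$.*

*Proof.* By (2), $A(iy)$ eventually lies in the half-plane. The identity theorem gives $A\circ J=\mathrm{id}$, so $J$ is univalent. Koebe's growth theorem then gives $J(w)=O(|w|^2)$ as $w\to\infty$ in closed subsectors of $\mathbb C^+$.

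Hence the functions $J(rw)/r^2$ are locally bounded on $\mathbb C^+$ as $r\to\infty$. Since $A(ir^2y)/r\to\sqrt{iy}$, every limit equals $w^2$ on the ray $\arg w=\pi/4$, and therefore everywhere.

Take $w=e^{11\pi i/12}$. Then $J(rw)\sim r^2e^{-i\pi/6}$, and (2) gives

$$rw=A(J(rw))\sim re^{-i\pi/12}=-rw,$$

a contradiction. ∎

### B.2 Convergence to the edge profile

**Lemma 2.** *Consider any sequence of parameters with $\kappa\to\infty$, and measures $\mu$ with $\kappa\, d_{\rm KS}(\mu,\rho)\to0$. There are positive numbers $E,P,\epsilon,\delta$, eventually satisfying*

$$P\ge\tfrac32,\qquad P\asymp v^{-1/2},\qquad\epsilon\asymp\kappa^{-1/3},\qquad\delta\asymp\epsilon^2/P,$$

*such that, for $z=E(1+\delta\xi)$ and locally uniformly in $\xi\in\mathbb C^+$,*

$$1+\psi_\mu(z)=P\big(1-\epsilon A(\xi)+o(\epsilon)\big).$$

*Moreover, $A$ maps $\mathbb C^+$ into itself.*

*Proof.* Put $y_0=(\sqrt{a-1}+\sqrt c)^2$ and $g_0=\sqrt{c/y_0}\le\frac12+o(1)$. The first equation in (1) becomes

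$$yg'(y)=y_0(g-g_0)^2-(y-y_0)g(1-g).$$

Set $\epsilon^3=(1-g_0)/c$ and $\ell=1/(\epsilon g_0)$. Define a Pick function $\hat A$ by $g(y_0+\ell\xi)=g_0(1-\epsilon\hat A(\xi))$. It satisfies

$$\Big(1+\frac{\ell\xi}{y_0}\Big)\hat A'=\xi(1-\epsilon\hat A)\Big(1+\frac{g_0}{1-g_0}\epsilon\hat A\Big)-\hat A^2,$$

where $\ell/y_0=g_0/(\epsilon c)\to0$.

No subsequence of $\hat A$ tends to $\infty$, since the equation would then give $(1/\hat A)'\to1$. So every subsequential limit is a Pick solution of $f'=\xi-f^2$. Such a solution is the logarithmic derivative of $C_1\operatorname{Ai}(e^{-2\pi i/3}\xi)+C_2\operatorname{Ai}(\xi)$. If $C_2\ne0$, the second term dominates on $\arg\xi=2\pi/3$. This gives $f\sim-\sqrt\xi$ there, which has negative imaginary part. Thus $C_2=0$ and $\hat A\to A$. In particular, $A$ is a nonconstant Pick function.

Now put $E=y_0+\tau$, $\delta=\ell/E$ and $P=Eg_0/c$. Then $P\ge1/g_0$ and $\delta P=1/(\epsilon c)\asymp\epsilon^2$. Also $P^2v\asymp1$, because $y_0\asymp a$. By construction,

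$$1+\psi_\rho(z)=P(1+\delta\xi)(1-\epsilon\hat A(\xi)),$$

and $\delta=o(\epsilon)$. Finally, integration by parts gives $|G_\mu-G_\rho|\le\pi d_{\rm KS}(\mu,\rho)/\operatorname{Im}z$. Hence $\psi_\mu(z)-\psi_\rho(z)=o(1/(c\delta))=o(P\epsilon)$. ∎

### B.3 Auxiliary lemma

The next lemma rests on a half-plane form of the representation of Berkson and Porta (1978).

**Lemma 3.** *Let $V_j(w)=b_jw-\varphi_j(w)$, where $b_j\in\mathbb R$ and $\varphi_j$ is a Pick function. If the $V_j$ are uniformly bounded on one disc in $\mathbb C^+$, then a subsequence converges locally uniformly on $\mathbb C^+$.*

*Proof.* After an increasing real affine change of variable, the disc is centered at $i$. The Nevanlinna representation and the identity $\frac{1+xw}{x-w}=w+\frac{1+w^2}{x-w}$ give

$$V_j(w)=Q_j(w)-(1+w^2)R_j(w),\qquad R_j(w)=\int_{\mathbb R}\frac{\sigma_j(dx)}{x-w},$$

with $Q_j$ real affine and $\sigma_j$ a finite positive measure.

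Since $Q_j(i)=V_j(i)$, the coefficients of $Q_j$ are bounded. Since $V_j'(i)=Q_j'-2iR_j(i)$, the values $R_j(i)$ are bounded. On any compact set,

$$|R_j(w)-R_j(i)|\le C\int\frac{\sigma_j(dx)}{1+x^2}=C\operatorname{Im}R_j(i).$$

Montel's theorem now applies. ∎

## C Proofs of the obstructions

### C.1 Proof of Theorem 1

Suppose the theorem fails. Then there is a sequence with

$$\kappa\to\infty,\qquad\kappa\, d_{\rm KS}(\rho,\mu_1\boxtimes\mu_2)\to0,\qquad\kappa^{1/3}\min_n\operatorname{sh}(\mu_n)\to\infty.$$

Eventually neither factor is $\delta_0$. Apply Lemma 2 and (F2) to $\mu=\mu_1\boxtimes\mu_2$. We pass to subsequences freely, and all error terms are locally uniform in $\xi$.

With $\theta=\epsilon/(P-1)$, we have $\delta/\theta\asymp\epsilon$, and so

$$\Omega_1\Omega_2=\frac{EP}{P-1}\big(1+\theta A(\xi)+o(\theta)\big).\tag{3}$$

Let $\Omega_n^0$ be the value of $\Omega_n$ at $\xi=i$, and let $\theta_n=\arg\Omega_n^0\in(0,\pi)$. By (3), $\theta_1+\theta_2\sim\theta\operatorname{Im}A(i)$. We may assume that $\theta_2\le\theta_1$ and $\theta_2/\theta_1\to r\in[0,1]$.

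**Step 1: the share controls the ratio of the angles.** Evaluate at $\xi=i$, and write $\omega=\Omega_1^0$ and $\psi_0=\psi_\mu(z)$. Let $x$ have law $\mu_1$ and put $Y=x/(\omega-x)$, so that $\mathbb EY=\psi_0$. With $G_1=G_{\mu_1}(\omega)$,

$$\operatorname{Im}(G_1\overline{\psi_0})=\operatorname{Im}\omega\,\big(\mathbb E|\omega-x|^{-2}-|G_1|^2\big)=\frac{\operatorname{Im}\omega}{|\omega|^2}\,\mathbb E|Y-\psi_0|^2.$$

The number $G_1\overline{\psi_0}$ has modulus $|\psi_0||1+\psi_0|/|\omega|$. Its argument is that of $k_1(\omega)=\Omega_2^0/z$. Therefore

$$\frac{\mathbb E|Y-\psi_0|^2}{|\psi_0||1+\psi_0|}=\frac{\sin(\theta_2-\arg z)}{\sin\theta_1}\le C\frac{\theta_2}{\theta_1}.$$

Put $x_*=\omega\psi_0/(1+\psi_0)$ and $D=|x/x_*-1|$. Since $\omega-x_*=x_*/\psi_0$,

$$\frac{|Y-\psi_0|}{|1+\psi_0|}=\frac{|x-x_*|}{|\omega-x|}\ge\frac{|\psi_0|D}{1+|\psi_0|D}\ge\frac12\min\{1,|\psi_0|D\}.$$

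We have $D\ge\big|x/|x_*|-1\big|$ and $|\psi_0|\asymp|1+\psi_0|\asymp v^{-1/2}$. It follows that $\operatorname{sh}(\mu_1)\le C\theta_2/\theta_1$. Consequently,

$$\eta:=\frac{\delta}{\theta_2}\asymp\frac{\epsilon\,\theta_1}{\theta_2}\le\frac{C\epsilon}{\operatorname{sh}(\mu_1)}\longrightarrow0.$$

**Step 2: the rescaled maps become Möbius transformations.** Define Pick functions $w_n(\xi)$ by

$$\Omega_n(z)=\operatorname{Im}\Omega_n^0\,(\cot\theta_n+w_n(\xi)).$$

They fix $i$, so we may assume that they converge to self-maps $W_n$ of $\mathbb C^+$. We have $\Omega_n/\Omega_n^0=1+\theta_n(w_n-i)+o(\theta_n)$. Dividing (3) by its value at $i$ gives

$$W_1+rW_2=\lambda\,(A-\operatorname{Re}A(i)),\qquad\lambda=\frac{1+r}{\operatorname{Im}A(i)}>0.\tag{4}$$

Define a Pick function

$$K_1(w)=\frac{E\,k_1\big(\operatorname{Im}\Omega_1^0\,(\cot\theta_1+w)\big)}{\operatorname{Im}\Omega_2^0}-\cot\theta_2,$$

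and define $K_2$ by exchanging the indices. By (F2), $K_1(w_1)=(\cot\theta_2+w_2)/(1+\delta\xi)-\cot\theta_2$, and symmetrically for $K_2$. Thus

$$K_1(w_1)=w_2-\eta\xi+o(\eta),\qquad K_2(w_2)=w_1-r\eta\xi+o(\eta).\tag{5}$$

In particular $K_n(i)\to i$, so we may assume that $K_n$ converges to a self-map $L_n$ of $\mathbb C^+$. Then $L_1(W_1)=W_2$ and $L_2(W_2)=W_1$. If either $W_n$ were constant, both would be, contradicting (4). By the identity theorem, $L_1$ and $L_2$ are mutually inverse. They are therefore real Möbius transformations.

**Step 3: the first-order correction inverts $A$.** The functions $\hat V=(\mathrm{id}-K_2\circ K_1)/\eta$ have the form required in Lemma 3. By (5) and Taylor's formula,

$$\hat V(w_1(\xi))\longrightarrow\xi\big(r+L_2'(W_2(\xi))\big).$$

Since $W_1$ is nonconstant, Hurwitz's theorem shows that the images of a fixed disc under $w_1$ eventually contain a fixed disc. The functions $\hat V$ are bounded there. Lemma 3 gives a holomorphic limit $V$ on all of $\mathbb C^+$. With $\phi=\mathrm{id}+rL_1$, we obtain

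$$\xi\,\phi'(W_1)=V(W_1)L_1'(W_1),\qquad\phi(W_1)=\lambda(A-\operatorname{Re}A(i)).$$

The function $\phi$ is real rational and maps $\mathbb C^+$ into itself, so $\phi^{-1}(\mathbb C^+)\subset\mathbb C^+$. Choose a half-plane $\Pi=\{\operatorname{Im}w>R\}\subset\mathbb C^+$ containing no critical value of $\phi$. By (2), $\phi(W_1(iy))\in\Pi$ for all large $y$. Since $\Pi$ is simply connected, there is an inverse branch $\chi:\Pi\to\mathbb C^+$ of $\phi$ that recovers $W_1(iy)$ along this curve. Then

$$J(w)=\frac{VL_1'}{\phi'}\Big(\chi\big(\lambda(w-\operatorname{Re}A(i))\big)\Big)$$

is holomorphic on a half-plane and satisfies $J(A(iy))=iy$ for large $y$. This contradicts Lemma 1. ∎

### C.2 Proof of Theorem 2(a)

Otherwise there is a sequence $\mu=\mathbf{MP}_t\boxtimes\nu$ as in Lemma 2 with $t/(v\epsilon)\to\infty$. Put

$$b=\frac{tP}{1+t(P-1)}\asymp\min\{1,tP\},\qquad\omega_0=\frac{E}{1+t(P-1)}.$$

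Then $\delta/(b\epsilon)\asymp\max\{\epsilon/P,\epsilon v/t\}\to0$. The function $\omega$ of (F1) therefore satisfies $\omega(z)=\omega_0(1+b\epsilon\,\hat w(\xi))$, with $\hat w\to A$. The functions

$$\hat V(w)=\frac{H(\omega_0(1+b\epsilon w))-E}{E\delta}$$

have the form required in Lemma 3, and $\hat V(\hat w(\xi))=\xi$. As in Step 3, they are bounded on a fixed disc. A subsequential limit is a holomorphic left inverse of $A$ on $\mathbb C^+$, contradicting Lemma 1. ∎

## D Construction of a Gaussian factor

In this appendix $\tau=0$, and constants may depend on $\gamma$. Write $z=e^s$ and

$$\Psi(s)=\psi(e^s),\qquad f(s)=\tfrac12(z-a-c)-c\Psi(s).$$

By (1),

$$\Psi'=c\Psi^2+(a+c-z)\Psi+a,\qquad\Psi''=-2f\Psi'-z\Psi,\qquad f'=\tfrac z2-c\Psi'.\tag{6}$$

For fixed $c$, (F4) describes both ends of the strip $-\pi/4\le\operatorname{Im}s\le\pi$. The function $\Psi$ tends uniformly to $-1$ on the left and to $0$ on the right, and $\Psi'\to0$ at both ends.

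For real $x$, put $h(x)=-\operatorname{Im}\Psi(x)>0$, and define

$$\mathcal U_\lambda=\{s:-\lambda h(\operatorname{Re}s)\le\operatorname{Im}s\le\pi\}.$$

### D.1 A derivative bound below the real axis

**Lemma 4.** *Let $K$ be sufficiently large, $c\ge K^2$ and $L=Kc^{1/3}$. On $\mathcal U_{1/(2L)}$, the function $\Psi$ is holomorphic, $|\Psi'|\le L$ and $|\Psi|\le C$, with $C$ independent of $K$ and $c$.*

*Proof.* We use a continuity argument followed by rescaling. Consider an increasing family of closed sets. It consists first of the strips $\{\sigma\le\operatorname{Im}s\le\pi\}$, with $\sigma$ decreasing from $\pi/2$ to $0$. It continues with $\mathcal U_\lambda$, with $\lambda$ increasing from $0$ to $1/(2L)$. On the initial strip, the integral defining $\psi$ gives $|\Psi'|\le1/2$.

Suppose $|\Psi'|\le L$ on a member $\mathcal U$ of this family. Since $L\le c$, (6) gives

$$|\Psi^2+(1+1/\gamma-z/c)\Psi+1/\gamma|\le1.$$

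This bounds $\Psi$ where $|z|\le(4+2/\gamma)c$. On the rest of $\mathcal U$, which is connected, it excludes $|\Psi|=1$. So $|\Psi|<1$ there, as on the top line. In both regions we obtain

$$|\Psi|\le C,\qquad|z\Psi|\le Cc.$$

In the second stage it follows that $h\le C$, so all the sets lie in $\operatorname{Im}s\ge-C/L\ge-\pi/4$. The lower boundary of $\mathcal U$ is a $\frac12$-Lipschitz graph. Below the real axis, integrating $\Psi'$ vertically gives

$$\tfrac12h(\operatorname{Re}s)\le-\operatorname{Im}\Psi(s)\le\tfrac32h(\operatorname{Re}s).\tag{7}$$

Thus $\operatorname{Im}\Psi\le0$ and $\operatorname{Im}f\ge-C|z|/L$ throughout $\mathcal U$.

Suppose now that the lemma fails along a sequence $K\to\infty$. The supremum of $|\Psi'|$, valued in $[0,\infty]$, varies continuously along the family, because $\Psi'\to0$ at both ends. At the first member $\mathcal U$ where it equals $L$, it is attained at some $s_0$ with $\operatorname{Im}s_0\le\pi/2$.

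Put $R=\max\{|f(s_0)|,\sqrt{cL}\}$. On the truncated cone $\{|\xi|\le1,\ \operatorname{Im}\xi\ge|\operatorname{Re}\xi|\}$, define

$$\Phi(\xi)=\Psi'(s_0+\xi/R)/L,\qquad\Theta(\xi)=f(s_0+\xi/R)/R.$$

The points $s_0+\xi/R$ lie in $\mathcal U$, and $|z|\le C(R+c)$ there by the definition of $f$. Also $c/(LR)\le K^{-3/2}$. Hence $|z\Psi|/(LR)$, $|z|/R^2$ and $|z|/(LR)$ all tend to zero.

Pass to a subsequence on which $cL/R^2\to b$. By (6) and the Arzelà–Ascoli theorem, we obtain limits satisfying

$$\Phi'=-2\Theta\Phi,\qquad\Theta'=-b\Phi,\qquad\operatorname{Im}\Theta\ge0,$$

$$|\Phi|\le1=|\Phi(0)|,\qquad\max\{|\Theta(0)|,b\}=1.$$

Since $\frac d{dy}|\Phi(iy)|^2=4\operatorname{Im}\Theta\,|\Phi|^2\ge0$, the modulus of $\Phi$ attains its maximum in the interior. So $\Phi$ is a nonzero constant. This forces $\Theta=0$ and then $b=0$, a contradiction. ∎

### D.2 Proof of Theorem 2(b)

Fix a large $K$, and let $t\le1/(10L)$. On $\mathcal U=\mathcal U_{1/(2L)}$ we have $|t\Psi|\le1/2$. Define

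$$\Lambda(s)=s-\log(1+t\Psi(s)).$$

Then $\Lambda-\mathrm{id}$ is bounded and $|\Lambda'-1|\le1/5$. On the top line $\Psi$ is real, so $\Lambda$ maps that line increasingly onto itself. On the lower boundary, (7) gives

$$\operatorname{Im}\Lambda\le-\frac h{2L}+3th<0.$$

By the argument principle on long truncations of $\mathcal U$, each point of the strip $\{0<\operatorname{Im}s<\pi\}$ has exactly one preimage in $\mathcal U$, counted with multiplicity.

Thus $\chi(w)=\Psi(\Lambda^{-1}(\log w))$ is holomorphic on $\mathbb C^+$, with $\operatorname{Im}\chi\le0$. It extends analytically across the negative axis and is real there, with limits $0$ at $-\infty$ and $-1$ at $0^-$. By (F3), $\chi=\psi_\nu$ for some $\nu$.

The definition of $\Lambda$ gives $\psi_\nu\big(z/(1+t\psi(z))\big)=\psi(z)$ near the negative axis, and hence on $\mathbb C^+$. By (F1), $\rho=\mathbf{MP}_t\boxtimes\nu$. ∎

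## E Proofs for matrix-normal weights

### E.1 Proof of Proposition 1

Taking $\Sigma_1=I/d$ in (F1) gives one inclusion.

For the other, write $\mathbf W=\Sigma_1^{1/2}Z\Sigma_2^{1/2}$ with $Z$ standard Gaussian. Call a square random matrix *bi-invariant* if its law is invariant under left and right orthogonal multiplication. By the singular value decomposition, such a matrix has the same law as its transpose.

We can write $Z\overset d=OY$, where $Y$ is a bi-invariant $m\times m$ matrix and $O$ is an independent uniform $d\times m$ matrix with orthonormal columns. Let $X=Q(O^T\Sigma_1O)^{1/2}$, with $Q$ an independent Haar orthogonal matrix. Then $X$ is bi-invariant and independent of $Y$. Gelfand's transposition trick gives

$$XY\overset d=Y^TX^T\overset d=YX.$$

Hence $\mathbf W^T\mathbf W\overset d=B^TZ^TZB/d$, where $B=\sqrt d\,X\Sigma_2^{1/2}$ is now taken independent of $Z$.

Suppose the ESD converges to $\mu$ in probability. By averaging, we can choose deterministic values of $B$ for which the expected Lévy distance to $\mu$ still tends to zero. For every $k$,

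$$\lambda_k(B^TZ^TZB/d)\ge\lambda_{\min}(Z^TZ/d)\,\lambda_k(BB^T).$$

Since $\lambda_{\min}(Z^TZ/d)\to(1-\sqrt\gamma)^2>0$ (Silverstein, 1985), the ESDs of $BB^T$ are tight. Any subsequential limit $\nu$ satisfies $\mu=\mathbf{MP}_\gamma\boxtimes\nu$, by (F1). ∎

### E.2 Proof of Theorem 3

Since $v\le2\gamma$ for $\kappa\ge2$, Theorem 2(a) applies with $t=\gamma$ once $\kappa$ exceeds an absolute constant. Together with Proposition 1, this gives the lower bound.

For the upper bound, fix $\gamma$. We may assume that $c$ is large. With $f$ and $z=e^s$ as in Appendix D, (6) shows that $y=\exp\int f\,ds$ solves

$$y''+Qy=0,\qquad Q=Q_0-\tfrac z2,\qquad Q_0=ac-\tfrac14(z-a-c)^2.$$

In the variable $s$, the law $\rho$ has density $\operatorname{Im}f/(\pi c)$. The dilation of $\mathbf{MP}_\gamma$ by $a$ has density $\sqrt{(Q_0)_+}/(\pi c)$. Since $\operatorname{Im}f$ is the derivative of the phase of $y$, the quantity $c\rho([0,e^s])$ differs by at most $1$ from the number $N(s)$ of zeros of $\operatorname{Re}y$ in $(-\infty,s]$.

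The set $\{Q>0\}$ is an interval. As a function of $s-\log c$, the ratio $Q/c^2$ converges smoothly on compact sets to a function with two simple zeros. We count zeros of $\operatorname{Re}y$ in three regions.

- On each half-line where $Q\le0$, there is at most one zero.
- Within distance $c^{-2/3}$ of an endpoint, $Q\le Cc^{4/3}$. Sturm comparison gives $O(1)$ zeros, and $\int\sqrt{Q_+}=O(1)$ there.
- On the remaining interval, use the variable $\int\sqrt Q\,ds$ and the function $\tilde y=Q^{1/4}\operatorname{Re}y$. The equation becomes $\tilde y''+(1+e)\tilde y=0$, with $e=Q^{-3/4}(Q^{-1/4})''$.

In the last region, the Prüfer angle $\vartheta$ has derivative $1+e\sin^2\vartheta$ in the new variable. The total error is at most

$$\int|e|\sqrt Q\,ds\le\frac Cc\int_{c^{-2/3}}^\infty x^{-5/2}\,dx=O(1).$$

Therefore $N(s)=\pi^{-1}\int_{-\infty}^s\sqrt{Q_+}+O(1)$, uniformly in $s$. Finally,

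$$\int\Big(\sqrt{(Q_0)_+}-\sqrt{Q_+}\Big)ds\le\int_{Q_0>0}\frac{z\,ds}{2\sqrt{Q_0}}=\pi.$$

Dividing by $c$ proves the bound. ∎

## F Proof of Theorem 4

Let $F(z)=z/(1+\gamma\psi(z))$, $p=c-1$ and $r=a+p$. From (1),

$$\frac{zF'}F=(F-a)\Big(\frac zF-1\Big)-p.\tag{8}$$

Equivalently, $q=F-a$ satisfies

$$zq'=-q^2+(z-r)q-ap.\tag{9}$$

### F.1 Existence for $\kappa\le2$

First let $c<1$. The function $F$ maps $(-\infty,0)$ increasingly onto itself. Let $H$ be its local inverse, and put $k(w)=H(w)/w$. By (8),

$$wk'=k\,(1/D-1),\qquad D=(w-a)(k-1)+1-c.\tag{10}$$

The ratio $F(z)/z$ has positive limits at $0$ and $\infty$, uniformly in closed sectors avoiding the positive axis. So for every $\theta>0$, the inverse $H$ exists on the parts of $S_\theta=\{\theta<\arg w<\pi\}$ where $|w|$ is small or large. It also exists near the negative axis. In these regions $H\in\mathbb C^+$, and hence $\operatorname{Im}k=\gamma\operatorname{Im}\psi(H)<0$.

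Let $\theta<\pi$ be minimal such that $k$ extends to $S_\theta$ with $\operatorname{Im}k<0$. Suppose $\theta>0$. In $S_\theta$,

$$\operatorname{Im}\frac D{w-a}\le(1-c)\operatorname{Im}\frac1{w-a}<0.$$

Thus $1/D$ is locally bounded up to the ray $\arg w=\theta$. By (10), $\log k$ extends continuously to this ray. The existence and uniqueness theorem for (10) then continues $k$ holomorphically across it, with $k\ne0$.

Suppose $k$ is real at a point of the ray. The radial and angular derivatives of $\operatorname{Im}k$ show that $wk'$ is real and nonpositive there. Then $D$ is real, which forces $k=1$. But this gives $wk'=c/(1-c)>0$, a contradiction.

So $\operatorname{Im}k<0$ on the ray, and by compactness the sector can be enlarged. Hence $\theta=0$. Now (F3) gives $(k-1)/\gamma=\psi_\nu$, and (F1) gives $\rho=\mathbf{MP}_\gamma\boxtimes\nu$.

For $c=1$, let $c\uparrow1$. The measures $\nu$ have mean $a$, so they are tight, and the equation in (F1) passes to the limit.

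### F.2 A criterion for nonexistence

Now let $p>0$. In the variable $y=z-\tau$, the function $\omega$ of (F1), for $\mu=\rho$ and $t=\gamma$, is $F_\tau(y)$, where

$$\frac1{F_\tau(y)}=\frac1{F(y)}+(1-\gamma)\Big(\frac1{y+\tau}-\frac1y\Big).\tag{11}$$

It is meromorphic on $\mathbb C\setminus(-\infty,0]$. By (F4), $F_\tau(y)\sim y$ for $|\arg y|\le\pi/3$.

In the lower half-plane,

$$u(y)=C_1U(c,1-\alpha,e^{i\pi}y)+C_2e^{-y}U(1-a,1-\alpha,y).$$

Here $C_2\ne0$. Otherwise $u$ would be proportional to its conjugate on $(0,\infty)$, and $G$ would be real there. So (F4) gives, with a real constant $b$,

$$F_\tau(y)=a+\frac{ap}y+\frac b{y^2}+O\big(|y|^{-3}+e^{\operatorname{Re}y}|y|^{-r}\big)\tag{12}$$

as $y\to\infty$ in the lower half-plane with $\operatorname{Re}y$ bounded above. Note that $r>1$.

Let $\mathcal O$ be the component of $\{F_\tau\in\mathbb C^+\}$ that contains $\mathbb C^+$.

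**Lemma 5.** *If $\mathcal O$ contains a half-line with direction $e^{-i\pi/2}$ or $e^{-3\pi i/4}$, then $\rho\notin\mathcal G_\gamma$.*

*Proof.* Suppose $\rho\in\mathcal G_\gamma$, and put $J=H-\tau$ with $H$ from (F1). Then $J\circ F_\tau=\mathrm{id}$ on $\mathcal O$. Along the half-line, (12) shows that $w=F_\tau(y)$ tends nontangentially to $a$, and that $(w-a)J(w)\to ap$.

By (F3), $J(w)\sim ap/(w-a)$ throughout the cone $\pi/8<\arg(w-a)<7\pi/8$. Near its tip, this cone is mapped into the lower half-plane, so $F_\tau\circ J=\mathrm{id}$ there by the identity theorem.

Along $\arg(w-a)=\pi/4$, however, $J(w)\to\infty$ with argument tending to $-\pi/4$. Then $F_\tau(J(w))\to\infty$ while $w\to a$, a contradiction. ∎

### F.3 Nonexistence for $\tau=0$ and $\kappa>2$

Follow the curve $y(\theta)=r\theta e^{-i\theta}/\sin\theta$ for $0\le\theta<\pi$. It starts at $r$, where $\operatorname{Im}q>0$. Along it, $\operatorname{Im}\dot y=-r$ and $\operatorname{Im}(\dot y/y)=-1$.

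By (9), $\operatorname{Im}\dot q=q^2+ap>0$ whenever $q$ is real. At a pole of $q$, the derivative of $-1/q$ has imaginary part $1$. Thus $q$ cannot leave $\mathbb C^+$, and the curve lies in $\mathcal O$.

For large $R$, (12) gives $\operatorname{Im}F>0$ on the connected region

$$\{|y|\ge R,\ \operatorname{Re}y\le\operatorname{Im}y\le-r\}.$$

This region contains the end of the curve and a half-line with direction $e^{-3\pi i/4}$. Lemma 5 applies, completing part (a).

### F.4 Nonexistence for every shift

Let $\kappa\ge2+3\gamma$. Then $ap\ge3/2$ and $r\ge2\sqrt{ap}>2$. On the half-line $y=r-is$, $s\ge0$, put $T=iap/q$ and $X=\operatorname{Re}T$. Then $X(0)>0$, and (9) becomes

$$T'=\frac{ap+sT-T^2}{r-is}.$$

Taking real parts and minimizing over $\operatorname{Im}T$ gives

$$X'\ge\frac{r(3/2+s^2/4)}{r^2+s^2}-\frac{(s/2-X)^2}r.$$

Let $w=s^2/r^2$, and consider the barrier

$$B(s)=\frac s2\Big(1-\frac{1-3/r}{1+w}\Big)\ge0.$$

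At any $s>0$ with $X=B$, substitution gives

$$(1+w)^2(X'-B')\ge\frac{3w}{4r}+\frac{(r-2)w^2}4>0.$$

So $X>B$ as long as $T$ is finite. A first pole $s_1$ is impossible, because $T\sim(r-is_1)/(s-s_1)$ would give $X\to-\infty$ as $s\uparrow s_1$. Hence $\operatorname{Im}F>0$ on the whole half-line.

On this half-line $|y+\tau|\ge|y|$, so the last term of (11) has nonpositive imaginary part. Therefore $\operatorname{Im}F_\tau>0$ there as well, and Lemma 5 gives part (b). ∎
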